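# Sensorless Boundary Stabilization of Stop-and-go Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that congested traffic can be driven to equilibrium from the boundary without measuring it. The traffic obeys the nonlinear Aw-Rascle-Zhang (ARZ) model in the stop-and-go regime. We construct a ramp-metering signal and a speed-limit signal that depend only on time and on the model parameters. Under this one pair of signals, every entropy solution starting in a fixed $L^\infty$ ball converges to the equilibrium faster than any exponential. The signals can be arbitrarily small, the initial total variation can be arbitrarily large, and the equilibrium can be linearly unstable. No such signals exist for the linearized model. The inlet signal writes a fine pattern on the vehicles, and the outlet signal interacts with it to produce a feedback of the travel time. Shocks dissipate the remaining oscillation near the outlet. We also prove practical exponential stability when the signals are approximated by a neural operator (NO) that never sees the traffic state.

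## 1. Introduction

Stop-and-go waves raise travel times and fuel use on congested freeways. Ramp meters and variable speed limits are the usual means of damping them, and the ARZ model (Aw and Rascle, 2000; Zhang, 2002) is a standard setting for their design. Yu and Krstic (2019) stabilized its linearization by backstepping. For nonlinear hyperbolic systems, boundary stabilization is known for small $H^2$ solutions (Coron et al., 2013), for entropy solutions of small variation (Coron et al., 2017), for scalar laws coupled at the boundary (Bastin et al., 2026), and around an ARZ shock (Cao et al., 2026). All these designs feed back the state or its boundary traces.

Neural operators (Lu et al., 2021) can replace the computations in such designs (Bhan et al., 2023), and Zhang, Zhong and Yu (2023, 2024) brought them to traffic control. The second scheme of their 2023 paper is unusual. It learns a map from the wave speed $\lambda_2$ to the whole signal $U(t)$, so the traffic state is not an input. Its stability estimate, however, requires the learned signal to be close to the backstepping feedback along the actual trajectory, which changes with the initial state.

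This leaves a basic question: can one signal serve all initial states? For a linear model it can do no better than constant inputs, because it cancels from the difference of any two solutions.

**Contributions.** We prove that the answer is yes for the nonlinear model near equilibrium, when both ends of the road are actuated. Two explicit open-loop signals reproduce any smooth time-varying linear feedback of the travel time (Lemma 5), and such feedback achieves any decay rate (Lemma 4). Hence one pair of vanishing signals drives a whole ball of states to the equilibrium, even an unstable one, at a superexponential rate (Theorem 6 and Corollary 7). Theorem 8 gives the corresponding guarantee for a learned map from parameters to signals.

The closest earlier idea is vibrational control (Meerkov, 1980; Bentsman and Hong, 1991), which uses persistent oscillations to stabilize ordinary and parabolic equations. Here the oscillations tend to zero and convergence is exact. Convergence of hyperbolic systems under periodic boundary forcing is known under dissipativity assumptions (Fang et al., 2023), which we do not make. We know of no earlier sensorless stabilization of an unstable hyperbolic system by vanishing boundary inputs.

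## 2. Background for the nonlinear ARZ model

On a road $0<x<L$, the density $\rho$ and the speed $v$ satisfy

$$
\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho vw)_x=\rho\,\frac{V(\rho)-v}{\tau},\qquad w=v+p(\rho), \tag{1}
$$

$$
(\rho v)(0,t)=q^\star+Q(t),\qquad v(L,t)=v^\star+U(t). \tag{2}
$$

The pressure $p$ and the equilibrium speed $V$ are smooth, and $\tau>0$. The equilibrium has $\rho^\star>0$, $v^\star=V(\rho^\star)$, $q^\star=\rho^\star v^\star$ and $w^\star=v^\star+p(\rho^\star)$. We assume throughout that, at $\rho^\star$,

$$
\lambda_1=v^\star>0,\qquad \lambda_2=\rho p'-v^\star>0,\qquad \gamma=\frac{(\rho p')'}{p'}>0,\qquad \kappa=-\frac{V'}{p'}\ge1. \tag{3}
$$

The first two conditions describe congestion. The third holds for every power-law pressure, with $\gamma$ its exponent. The last is the stop-and-go regime, where the strict subcharacteristic condition fails. The model of Zhang, Zhong and Yu (2023) has $p=v_f-V=v_f(\rho/\rho_m)^\gamma$, so $\kappa=1$.

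Put $h_0=1/\lambda_1+1/\lambda_2$ and

$$
\sigma=\frac1v-\frac1{v^\star},\qquad \omega=\frac{w^\star-w}{\lambda_1\lambda_2},\qquad h(\sigma,\omega)=\frac{h_0q^\star}{\rho v},\qquad g(\sigma,\omega)=\frac{v-V(\rho)}{\lambda_1\lambda_2\tau v}. \tag{4}
$$

Differentiation gives $h_\sigma/h=v-v^2/(\rho p')$ and $h_\omega/h=\lambda_1\lambda_2/(\rho p')$. At the origin we therefore have $h=h_0$, $h_\sigma=h_\omega=1$, and

$$
2a:=h_{\sigma\sigma}=\frac{h_0(1+\gamma)\lambda_1^4}{(\lambda_1+\lambda_2)^2}>0,\qquad m:=h_0\,\partial_\omega\frac{h_\sigma}{h}=-\frac{\gamma\lambda_1^2}{\lambda_1+\lambda_2}\ne0. \tag{5}
$$

Also

$$
g=\alpha\sigma-\beta\omega+O(\sigma^2+\omega^2),\qquad \alpha=\frac{\kappa-1}{\tau\lambda_2}\ge0,\qquad \beta=\frac{\kappa}{\tau\lambda_1}>0. \tag{6}
$$

Fix a square $\mathcal K=\{|\sigma|,|\omega|\le r_0\}$ with $r_0\le h_0/2$, on which $\rho,v,h_{\sigma\sigma}>0$ and $h_\sigma,h_\omega\in[\frac12,2]$. The notation $X\lesssim Y$ means $X\le CY$. Constants never depend on the solution or on the small parameter $\delta$ used below.

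**Definition 1.** An *entropy solution* is a distributional solution of (1) with values in $\mathcal K$ that has bounded variation (BV) on bounded time intervals. Its traces satisfy (2) and the initial condition. At almost every jump point, the downstream speed is at most the upstream speed.

We label the vehicles by $s$, where $ds=(dt-dx/v)/h$ and $s=0$ at $x=t=0$. Conservation of mass makes $s$ well defined. The map $(x,t)\mapsto(s,x)$ is bi-Lipschitz, so it preserves BV functions and weak formulations (Wagner, 1987; Ambrosio et al., 2000). These are the passage-time coordinates of Laval and Leclercq (2013). In them,

$$
\sigma_s=\partial_xh(\sigma,\omega),\qquad \omega_x=g(\sigma,\omega),\qquad t_s=h,\qquad t_x=1/\lambda_1+\sigma. \tag{7}
$$

By the first equation, the profile $\sigma(s)=\sigma(s,\cdot)$ has the same trace from both sides for every $s$. Vehicle $s\ge0$ enters at time $t_0(s)=t(s,0)$ and leaves at time

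$$
t_0(s)+L/\lambda_1+y(s),\qquad y(s)=\int_0^L\sigma(s,x)\,dx,\qquad |y|\le h_0L/2.
$$

Thus $y$ is its excess travel time.

We replace $(Q,U)$ by equivalent inputs $(I,D)$, through the local diffeomorphism

$$
Q=-q^\star I,\qquad (v^\star+U)\,p^{-1}(w^\star-v^\star-U)=q^\star(1-D). \tag{8}
$$

Define

$$
j(s)=h|_{x=0}-h_0,\qquad f=h(\sigma,\omega)-h(0,\omega)=\sigma+O(\sigma^2+\omega^2).
$$

At the inlet, $j=hI=h_0I/(1-I)$. At the outlet, $h(\sigma,0)=h_0/(1-D)$. There $f/h$ is a smooth function of $(D,\omega)$ that vanishes when $D=0$ and equals $D$ when $\omega=0$. By (5),

$$
f=hD\,\big(1+m\omega+O(D^2+\omega^2)\big)\qquad\text{at }x=L. \tag{9}
$$

The product $D\omega$ in (9) will generate the feedback.

Finally, set

$$
(\mathcal B\phi)(x)=-e^{-\beta x}\phi(0)+\alpha\int_0^xe^{-\beta(x-\xi)}\phi(\xi)\,d\xi,\qquad E(s)=\sigma(s,0)^2+\|\sigma(s)\|_2^2+\|\omega(s)\|_\infty^2.
$$

Note that $(\mathcal B\phi)_x=\alpha\phi-\beta\mathcal B\phi$. Integrating $\omega_x=g$ from the inlet gives, for almost every $s>0$,

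$$
\|\omega(s)\|_\infty\lesssim|j(s)|+|\sigma(s,0)|+\|\sigma(s)\|_1, \tag{10}
$$

$$
\omega=e^{-\beta x}j+\mathcal B\sigma+O(E)=e^{-\beta x}j+\mathcal Bf+O(E). \tag{11}
$$

**Lemma 2.** *Consider an entropy solution and a Lipschitz function $b(s,x)$ with $|b|\le r_0$ and $|b_x|\le1$. For even $n\ge2$, let*

$$
r=\sigma-b,\qquad \eta=r^n,\qquad \psi=\int_0^rn\xi^{n-1}h_\sigma(b+\xi,\omega)\,d\xi\in[\eta/2,2\eta].
$$

*Then, with $C$ independent of $n$ and $b$,*

$$
\eta_s-\psi_x\le Cn\eta+n|r|^{n-1}R_b,\qquad R_b=|b_s-b_x-\alpha b+\beta\omega|+C(\sigma^2+\omega^2+b_x^2). \tag{12}
$$

*Moreover, for $0\le s_0<s_1$,*

$$
\|r(s_1)\|_\infty\le e^{C(s_1-s_0)}\Big(\|r(s_0)\|_\infty+\|r(\cdot,L)\|_{L^\infty(s_0,s_1)}+\int_{s_0}^{s_1}\|R_b(s)\|_\infty ds\Big). \tag{13}
$$

*The term $\|r(s_0)\|_\infty$ can be omitted if $s_1-s_0\ge2L$.*

*Proof.* We use the chain rule for BV functions (Ambrosio et al., 2000, Theorem 3.96). Off the jump set, (7) gives

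$$
\eta_s-\psi_x=nr^{n-1}(h_\omega g-b_s+h_\sigma b_x)-\int_0^rn\xi^{n-1}(h_{\sigma\sigma}b_x+h_{\sigma\omega}\omega_x)\,d\xi.
$$

The integral is $O(\eta)$, and (6) yields the right side of (12).

At a jump with normal $(N_s,N_x)$ we have $[\sigma]N_s=[h]N_x$ and $[\omega]N_x=0$. If $N_x=0$, then $[\sigma]=0$ and the jump contributes nothing. If $N_x>0$, then $[\omega]=0$ and $\sigma_-<\sigma_+$. The contribution is

$$
N_x\int_{\sigma_-}^{\sigma_+}n(\xi-b)^{n-1}\Big(\frac{[h]}{[\sigma]}-h_\sigma(\xi,\omega)\Big)d\xi<0, \tag{14}
$$

because the first factor increases, while the second decreases and has mean zero. This proves (12).

Integrate (12) in $x$, drop the flux at $x=0$, apply Gronwall's inequality to $\|r(s)\|_n$, and let $n\to\infty$. This gives (13); Bastin et al. (2026) use a similar limit. For the last claim, integrate only over $x>\max\{0,L-(s-s_0)/2\}$. The moving boundary contributes $\eta/2-\psi\le0$. ∎

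**Lemma 3.** *For every $T>0$ there is $\varepsilon_T>0$ with the following property. If the initial deviation from equilibrium and the inputs are BV and bounded by $\varepsilon_T$, then an entropy solution exists on $[0,T]$, and it is BV in $x$ at each time.*

*Proof.* We use front tracking (Bressan, 2000) with piecewise constant data and a time step $\Delta$. At each multiple of $\Delta$, add $\Delta(V(\rho)-v)/\tau$ to $v$ and $w$, and update the inputs. Resolve each jump into a 1-wave, across which $w$ is constant, and a contact, across which $v$ is constant. Split rarefactions into jumps of size at most $\Delta$ in $v$. All fronts move at their Rankine–Hugoniot speeds. A contact at the inlet and a 1-wave at the outlet enforce (2).

Between steps, 1-fronts move upstream and contacts downstream, with speeds bounded away from zero. Adjacent contacts are parallel. The possible events are these:

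- Colliding 1-fronts merge, and no larger rarefaction jump results.
- A 1-front and a contact cross, keeping their jumps in $v$ and $w$.
- A contact leaves at the outlet without reflection.
- A 1-front reaching the inlet is replaced by one contact, since $w=v+p((q^\star+Q)/v)$ there.

Hence there are finitely many interactions. Let $C_1\ge1$ be a Lipschitz constant of the last expression in $(v,Q)$. Neither

$$
C_1\,\mathrm{TV}(v)+\mathrm{TV}(w)\quad\text{nor}\quad\max\big\{2C_1\|v-v^\star\|_\infty,\ \|w-w^\star\|_\infty,\ 2C_1(\|Q\|_\infty+\|U\|_\infty)\big\}
$$

increases between steps. At a step, each grows by at most a factor $1+C\Delta$. The first may also gain $C\Delta$ plus $C$ times the jumps of the inputs. For small $\varepsilon_T$, the approximations thus stay in $\mathcal K$, and their variation is bounded independently of $\Delta$.

The total strength of the fronts created is also bounded, and a front crosses a line $x=\text{const}$ at most once. So the variation in $t$ along these lines is bounded. The approximations are therefore $L^1$-Lipschitz in $x$, and in $t$ up to $O(\Delta)$. Helly's theorem gives a BV weak solution with the prescribed traces.

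Finally take $n=2$ and $b=0$. In the variables $(x,t)$, the pair in Lemma 2 becomes the entropy $\eta-\psi/(hv)$ with flux $-\psi/h$. By (14), shocks have negative production, and rarefaction fronts produce $O(\Delta^2)$ in total. The source steps contribute a bounded density in the limit. Since (14) is strictly positive when $\sigma_->\sigma_+$, the limit has only admissible jumps. ∎

All estimates below hold for every entropy solution, so uniqueness is not needed.

## 3. Backstepping kernels and travel-time feedback

We first design the feedback that the signals will reproduce. Linearize (7) with constant inflow, and feed back the travel time with a bounded gain $k(s)$:

$$
\bar\sigma_s=\bar\sigma_x+\alpha\bar\sigma-\beta\mathcal B\bar\sigma,\qquad \bar\sigma(s,L)=k(s)\bar y(s),\qquad \bar y=\int_0^L\bar\sigma\,dx. \tag{15}
$$

This equation has an explicit backstepping kernel of the Bessel type used by Krstic and Smyshlyaev (2008):

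$$
A(\xi,\zeta)=e^{-\alpha\xi-\beta\zeta}\sum_{i\ge0}\frac{(\alpha\beta\xi\zeta)^i}{(i!)^2},\qquad A_{\xi\zeta}+\alpha A_\zeta+\beta A_\xi=0.
$$

Since $\alpha\ge0$, we have $A>0$ for $\xi,\zeta\ge0$. For locally bounded $z$, let $\theta(s,x)=\int_0^xA(\xi,x-\xi)z(s+\xi)\,d\xi$, and put

$$
\begin{aligned}
\bar\sigma&=\theta_x=e^{-\alpha x}z(s+x)+\int_0^xA_\zeta(\xi,x-\xi)z(s+\xi)\,d\xi,\\
\bar\omega&=\theta_s-\theta_x=-e^{-\beta x}z(s)-\int_0^xA_\xi(\xi,x-\xi)z(s+\xi)\,d\xi.
\end{aligned} \tag{16}
$$

Then $\bar\omega(s,0)=-\bar\sigma(s,0)$ and $\bar\omega_x=\alpha\bar\sigma-\beta\bar\omega$. So $\bar\omega=\mathcal B\bar\sigma$, and the differential equation in (15) holds.

The Volterra map $z(s+\cdot)\mapsto\bar\sigma(s)$ is an isomorphism of $L^\infty(0,L)$. The boundary condition becomes

$$
z(s+L)+\int_0^LK_1(\xi)z(s+\xi)\,d\xi=k(s)\int_0^LK_0(\xi)z(s+\xi)\,d\xi, \tag{17}
$$

where $K_0(\xi)=e^{\alpha L}A(\xi,L-\xi)>0$ and $K_1(\xi)=e^{\alpha L}A_\zeta(\xi,L-\xi)$. The integral on the right is $e^{\alpha L}\bar y(s)$.

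The Volterra equation (17) has a unique locally bounded solution for each initial state. If $k=0$ on $[s_0,s_1]$, then $z$ is Lipschitz on $[s_0+L,s_1+L]$. Hence $\bar\sigma$ and $\bar\omega$ are Lipschitz for $s_0+L\le s\le s_1$, with constant $C\sup|z|$.

Call $(k,S)$ *admissible* if $S>9L$ and $k$ is smooth with compact support in $(L,S-8L)$. Let $M_k$ be the operator $\bar\sigma(0)\mapsto\bar\sigma(S)$ on $L^\infty(0,L)$.

**Lemma 4.** *For every $\nu>0$ there is an admissible $(k,S)$ with $\|M_k\|\le\frac12e^{-\nu S}$. If $\kappa=1$, one can achieve $M_k=0$ with $S=11L$.*

*Proof.* If $\kappa=1$, then $\alpha=0$ and $K_1=-\beta K_0$. Take $k=-\beta$ on an interval of length $L$. By (17), the state is zero at its end.

In general we use the idea of nullification by a memoryless gain, studied in finite dimensions by Artstein and Weiss (2005).

*Each state is sent to zero by some bounded gain.* Start with $k=0$. Suppose first that $\bar y\equiv0$. Since $\bar y'=\bar\sigma(s,L)+\bar\omega(s,L)$, both $\bar\sigma$ and $\bar\omega$ vanish at the outlet. Let $\mu(x)$ be the supremum of $|\bar\sigma(s,x)|+|\bar\omega(s,x)|$ over $2L-x\le s\le2L$. Integrating

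$$
\bar\sigma_s-\bar\sigma_x=\bar\omega_x=\alpha\bar\sigma-\beta\bar\omega
$$

from the outlet gives $\mu(x)\le C\int_x^L\mu$. Hence $\bar\sigma(2L)=0$.

Otherwise, after a change of sign, $\bar y(s_0)>0$ for some $s_0$. Continue $z$ by a constant $Z>0$ on $(s_0+L,s_0+2L)$ and by zero afterwards. Define $k(s)$ on $(s_0,s_0+2L)$ by solving (17) for it. We check that this gain is bounded.

- On $[s_0,s_0+L]$, the old values of $z$ contribute to $\bar y$ a continuous function that is positive near $s_0$. The new values contribute $Z$ times a continuous function that is positive for $s>s_0$. For large $Z$, $\bar y$ has a positive lower bound.
- On $(s_0+L,s_0+2L)$, we have $z(s+L)=0$ and $z(s+\cdot)\ge0$. Thus $|k|\le\max|K_1|/\min K_0$.

With this gain, the state at $s_0+2L$ is zero.

*Each finite-dimensional subspace is sent to zero by some bounded gain.* Send one nonzero vector to zero. By linearity, the image of the subspace has smaller dimension. Repeat, and concatenate the gains.

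*Conclusion.* Let $P$ be the evolution over a length $L$ with $k=0$. It maps bounded sets to sets of uniformly Lipschitz functions, so it is compact. The Riesz decomposition splits $L^\infty=F\oplus F'$ into invariant subspaces with $\dim F<\infty$ and $\|P^N|_{F'}\|\le Ce^{-2\nu NL}$.

Choose a gain, of length $S_0$, that sends $F$ to zero. Precede it by $k=0$ over a length $NL$, and follow it by $k=0$ over a length $10L$. The total length is $S=(N+10)L+S_0$. The resulting operator has norm at most $C'e^{-2\nu NL}$, which is below $\frac14e^{-\nu S}$ for large $N$.

Now mollify the gain. By (17) and Gronwall's inequality, the change in $z$ tends to zero in $L^1$, uniformly over initial states of norm one. Since both gains vanish on $[S-L,S]$, (17) shows that the change in the final state tends to zero in $L^\infty$, also uniformly. ∎

## 4. Sensorless boundary control law

Fix an admissible $(k,S)$. Choose a smooth $\chi$ with compact support in $(L,S-8L)$ that equals one near the support of $k$. For small $\delta>0$, set

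$$
\varepsilon=\delta^{0.48},\qquad \ell=\delta^{0.99},\qquad \delta'=\delta^{1.02},
$$

and define one cycle of signals by

$$
I_\delta(t)=\frac{2e^{\beta L}}{mh_0^2}\,\delta^{0.51}\,k\Big(\frac t{h_0}\Big)\cos\frac t\ell,\qquad D_\delta(t)=\delta^{0.48}\,\chi\Big(\frac t{h_0}\Big)\sin\frac t\ell. \tag{18}
$$

The outlet signal is delayed by the nominal travel time $L/\lambda_1$. A vehicle that is late by $y$ then meets it with a phase error $y/\ell$. As in a phase detector, the product in (9) averages to $k\ell\sin(y/\ell)\approx ky$.

The difficulty is that $\varepsilon^2\gg\delta$, so the quadratic effects of the outlet signal could overwhelm the state. The proof shows that shocks prevent this.

**Lemma 5.** *Let $\delta$ be small. Suppose that*

$$
\begin{aligned}
|I(t)-I_\delta(t)|&\le\delta'&&\text{for }0\le t\le h_0S,\\
|D(t+L/\lambda_1)-D_\delta(t)|&\le\delta'&&\text{for }-h_0L/2\le t\le h_0(S+L/2),
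\end{aligned}
$$

*wherever the inputs are defined. Let $S'$ be the label with $t_0(S')=h_0S$. Every entropy solution that is defined until this vehicle leaves, and has $\|\sigma(0)\|_\infty\le\delta$, satisfies*

$$
|\sigma|+|\omega|\le C\delta^{0.48}\ \text{ for }0\le s\le S',\qquad \|\sigma(S')-M_k\sigma(0)\|_\infty\le C\delta^{1.02}. \tag{19}
$$

*Proof.* Let $\bar\sigma$ solve (15) with $\bar\sigma(0)=\sigma(0)$, so that $\bar\sigma=O(\delta)$. We have $j=O(\delta^{0.51})$. Integration by parts gives

$$
J(s):=\int_0^sj=\int_0^{t_0(s)}I\,dt=O(\delta').
$$

Since $t_0(s)=h_0s+J(s)$, it follows that $S'=S+O(\delta')$.

**Step 1: a uniform bound.** Apply (13) with $b=0$. At the outlet, $|\sigma|\lesssim\varepsilon$. By (10), $\|R_0\|_\infty\lesssim|j|+\|\sigma\|_\infty$. Gronwall's inequality gives $|\sigma|+|\omega|\lesssim\varepsilon$, the first claim. In particular $y$ and $y'$ are $O(\varepsilon)$.

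**Step 2: dissipation near the outlet.** We multiply an entropy inequality by a potential, in the spirit of De Lellis et al. (2004) and Golse and Perthame (2013).

Work in the layer $L-d<x<L$, where $d=\sqrt\varepsilon$. There $\omega(s,x)-\omega(s,L)=O(\varepsilon d)$. Let $c(s)=h_\sigma(0,\omega(s,L))$. For $n=2$ and $b=0$, Taylor's formula and (12) give

$$
f=c\sigma+a\sigma^2+O(\varepsilon^2d),\qquad \psi=c\eta+\tfrac43a\sigma^3+O(\varepsilon^3d),\qquad \eta_s-\psi_x\le C\varepsilon^2.
$$

Define

$$
\Theta=t(s,x)-\frac x{\lambda_1}-\int_0^sh(0,\omega(s',L))\,ds',\qquad G=h(0,\omega(s,x))-h(0,\omega(s,L)).
$$

Then $\Theta_x=\sigma$, $\Theta_s=f+G$, $G(s,L)=0$ and $G_x=O(\varepsilon)$. Also put

$$
\varphi(s)=\int_{y(0)}^{t_0(s)+y(s)}D_\delta(t)\,dt=O(\varepsilon\ell).
$$

Since $(t_0+y)'=h|_{x=L}$, (9) gives $\Theta_s(s,L)=\varphi'(s)+O(\varepsilon^2)$.

For a constant $C_0$, let $\Psi$ be the Lipschitz solution, given by characteristics, of

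$$
\Psi_s-c\Psi_x=G-C_0\varepsilon^2d,\qquad \Psi=\Theta-\varphi-C_0\varepsilon\ell\quad\text{on }\{s=0\}\cup\{x=L\}.
$$

Its initial and boundary data have Lipschitz constants $O(\delta)$ and $O(\varepsilon^2)$. A characteristic stays in the layer for an $s$-interval of length at most $2d$. Since $G_x=O(\varepsilon)$ and $\delta\le\varepsilon^2\le\varepsilon d$, we obtain $\Psi_x=O(\varepsilon d)$. Thus $\Phi=\Theta-\Psi$ satisfies

$$
\Phi_x=\sigma+O(\varepsilon d),\qquad \Phi_s-c\Phi_x=f-c\sigma+C_0\varepsilon^2d=a\sigma^2+O(\varepsilon^2d). \tag{20}
$$

Choose $C_0$ so large that $\Phi_s-c\Phi_x\ge0$ and $\varphi+C_0\varepsilon\ell\ge0$. Then $0\le\Phi\lesssim\varepsilon\ell$ on $\{s=0\}\cup\{x=L\}$. Because $\ell\le\varepsilon^2$, we have $0\le\Phi\lesssim\varepsilon^2d$ in the whole layer. By (20),

$$
\begin{aligned}
(\Phi\eta)_s-(\Phi\psi)_x&\le C\varepsilon^2\Phi+\eta(\Phi_s-c\Phi_x)-(\psi-c\eta)\Phi_x\\
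&\le-\tfrac a3\sigma^4+C\varepsilon^4d.
\end{aligned}
$$

Integrate over the layer. The terms on $s=S'$ and $x=L-d$ have a favorable sign, so

$$
\int_0^{S'}\!\!\int_{L-d}^L\sigma^4\,dx\,ds\lesssim\varepsilon^3\ell+\varepsilon^4d^2\lesssim\varepsilon^5.
$$

Hence some $x_1\in(L-d,L)$ has $\int\sigma(s,x_1)^4ds\lesssim\varepsilon^{9/2}$. By Cauchy–Schwarz,

$$
\int_0^{S'}\sigma(s,x_1)^2ds\lesssim\varepsilon^{9/4}=\delta^{1.08}.
$$

**Step 3: the rest of the road.** On $0<x<x_1$, use (12) with $n=2$ and $b=-\beta e^{-\beta x}J(s)$. Here $b$ and $b_x$ are $O(\delta')$, and $b_s$ cancels the inlet term of $\beta\omega$ in (11). With $H(s)=\int_0^{x_1}r^2dx$, this gives $R_b\lesssim|r(s,0)|+\sqrt H+\varepsilon^2$. Therefore

$$
H(s)+\frac12\int_0^sr(\cdot,0)^2\le C\delta^{1.08}+C\int_0^s\Big(H+\sqrt H\,\big(|r(\cdot,0)|+\varepsilon^2\big)\Big).
$$

Apply the inequalities of Young and Gronwall. The interval $(x_1,L)$ adds only $O(\varepsilon^2d)=O(\delta^{1.2})$ to $\|\sigma\|_2^2$. Together with (10), we get

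$$
\int_0^{S'}\big(\sigma(s,0)^2+\|\sigma(s)\|_2^2\big)ds\lesssim\delta^{1.08},\qquad \int_0^{S'}E\,ds\lesssim\delta'. \tag{21}
$$

**Step 4: the feedback appears.** Insert (11) into (9), and use $j=h_0I_\delta(t_0)+O(\delta')$ and $\varepsilon^3\le\delta'$:

$$
f(s,L)=\varphi'+mh_0^2e^{-\beta L}D_\delta(t_0+y)I_\delta(t_0)+O\big(\delta'+\varepsilon|\sigma(s,0)|+\varepsilon\|\sigma(s)\|_2\big).
$$

By (21), the remainder has $L^1$ norm $O(\delta'+\varepsilon\delta^{0.54})=O(\delta')$. Since $\chi=1$ near the support of $k$, the product term is

$$
\ell k(s)\sin\frac y\ell+\ell k(s)\sin\frac{2t_0+y}\ell+O(\delta').
$$

We have $(2t_0+y)'=2h_0+O(\varepsilon)$. Multiplying the second term by $(2t_0+y)'/(2h_0)$ changes it by $O(\ell\varepsilon)$. An integration by parts then bounds its primitive by $C(\ell^2+\ell\varepsilon)\lesssim\delta'$. For the first term,

$$
\Big|\ell\sin\frac y\ell-\bar y\Big|\le|y-\bar y|+\frac{|\bar y|^3}{6\ell^2}\le|y-\bar y|+C\delta'.
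$$

Define $W(s,x)=\int_0^s(f-\bar\sigma)(s',x)\,ds'$. Since $\bar\sigma(s,L)=k\bar y$, we have proved

$$
|W(s,L)|\lesssim\delta'+\int_0^s|y-\bar y|. \tag{22}
$$

**Step 5: comparison in a weak norm.** By (6), (7) and (11),

$$
\sigma_s=f_x+h_\omega(0,\omega)g=f_x+\alpha f-\beta\mathcal Bf-\beta e^{-\beta x}j+O(\sigma^2+E).
$$

Let $\Gamma(x)=\int_0^{S'}\sigma(s,x)^2ds$, so that $\|\Gamma\|_1\lesssim\delta'$. Subtract (15) and integrate in $s$:

$$
\sigma-\bar\sigma=W_x+\alpha W-\beta\mathcal BW+O(\delta'+\Gamma). \tag{23}
$$

In particular $W$ is Lipschitz. Since $W_s=f-\bar\sigma$,

$$
W_s-W_x=\alpha W-\beta\mathcal BW+O(\delta'+\Gamma+\sigma^2+\omega^2),\qquad W(0,\cdot)=0. \tag{24}
$$

Multiply (24) by $\operatorname{sgn}W$ and integrate. The trace term in $\beta\mathcal BW$ contributes at most $(1-e^{-\beta L})|W(s,0)|$, and the flux at the inlet absorbs it. Thus

$$
\|W(s)\|_1+e^{-\beta L}\int_0^s|W(\cdot,0)|\lesssim\delta'+\int_0^s\big(|W(\cdot,L)|+\|W\|_1\big).
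$$

Integrating (23) in $x$ gives

$$
|y-\bar y|\lesssim|W(s,L)|+|W(s,0)|+\|W(s)\|_1+\delta'.
$$

These two bounds, (22) and Gronwall's inequality yield

$$
\|W(s)\|_1+|W(s,L)|+\int_0^s|W(\cdot,0)|\lesssim\delta'\qquad(0\le s\le S'). \tag{25}
$$

**Step 6: return to the uniform norm.** The vehicles with $s\ge S-7L$ meet no oscillation, so $j$ and $\sigma(s,L)$ are $O(\delta')$ for them. Use (13) with $b=0$ and without the initial term. By (21), for $s\ge S-5L$,

$$
\|\sigma(s)\|_\infty\lesssim\delta'+\varepsilon^2+\int_0^{S'}\sqrt E\lesssim\sqrt{\delta'}.
$$

By (10), both $\sigma^2+\omega^2$ and $E$ are then $O(\delta')$ in this range.

For $s\ge S-4L$, integrate (24) from the outlet along the lines $s+x=\text{const}$. The integrals of $\Gamma$ and of $|\mathcal BW|$ along these lines are $O(\delta')$, the latter by (25). Hence $|W|\lesssim\delta'$ for $s\ge S-4L$.

In this last range take $b=\bar\sigma-\beta\mathcal BW$. There $\bar\sigma$ has Lipschitz constant $O(\delta)$ and vanishes at the outlet. Both $\mathcal BW$ and $(\mathcal BW)_x$ are $O(\delta')$. By (11),

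$$
(\mathcal BW)_s=\mathcal Bf-\mathcal B\bar\sigma=\omega-\mathcal B\bar\sigma+O(\delta').
$$

With (15), this gives $b_s-b_x-\alpha b+\beta\omega=O(\delta')$. So $R_b$ and $r(\cdot,L)$ are $O(\delta')$. Estimate (13), again without the initial term, gives $\|\sigma(S')-\bar\sigma(S')\|_\infty\lesssim\delta'$. Finally $\bar\sigma(S')=\bar\sigma(S)+O(\delta\delta')$, which proves (19). ∎

We now concatenate cycles of decreasing amplitude. Write

$$
\mathcal E(t)=\|\rho(\cdot,t)-\rho^\star\|_\infty+\|v(\cdot,t)-v^\star\|_\infty.
$$

**Theorem 6.** *Assume (3), and let $L,\nu>0$. There are $C,\delta_*>0$ such that, for every $\delta\in(0,\delta_*]$, there are smooth signals $Q(t),U(t)$, depending only on the model, $\nu$ and $\delta$, with the following property. For every BV initial state with $\mathcal E(0)\le\delta$, the system (1)–(2) has a global entropy solution, and every such solution satisfies*

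$$
\mathcal E(t)+|Q(t)|+|U(t)|\le C\delta^{0.48}e^{-\nu t}\qquad(t\ge0). \tag{26}
$$

*Proof.* For use in Section 5, we allow locally BV errors of size $\epsilon_{\rm NO}\le\delta^{1.02}$ in $Q$ and $U$. The theorem is the case $\epsilon_{\rm NO}=0$.

*The signals.* By Lemma 4, choose $(k,S)$ with $\|M_k\|\le\vartheta/2$, where $\vartheta=e^{-3\nu h_0S}$. For a constant $C_2\ge1$ fixed below, let

$$
\delta_i=\max\big\{C_2\delta\,\vartheta^i,\ (C_2\epsilon_{\rm NO})^{1/1.02}\big\}.
$$

Define $Q$ and $U$ through (8) by

$$
I(t)=\sum_{i\ge0}I_{\delta_i}(t-ih_0S),\qquad D(t)=\sum_{i\ge0}D_{\delta_i}(t-ih_0S-L/\lambda_1). \tag{27}
$$

On the time windows of Lemma 5 for cycle $i$, only the $i$th terms can be nonzero. For large $C_2$, the errors in $I$ and $D$ are at most $C_2\epsilon_{\rm NO}\le\delta_i^{1.02}$.

*The vehicles initially on the road.* They have $s\le0$ and leave before the first outlet oscillation starts. So $|\sigma(s,L)|\lesssim\delta$ for them. Integrating $\omega_x=g$ from their initial positions gives $\|\omega(s)\|_\infty\lesssim\delta+\|\sigma(s)\|_\infty$.

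Repeat the proof of (13) with $b=0$ on the region these vehicles cover. The curve $t=0$ contributes a boundary term of at most $C(C\delta)^n$. Gronwall's inequality gives $|\sigma|+|\omega|\le C_2\delta=\delta_0$ in this region, for large $C_2$. In particular $\|\sigma(0)\|_\infty\le\delta_0$.

*Induction over cycles.* For small $\delta_*$, the nonincreasing sequence $\delta_i$ satisfies

$$
\|M_k\|\delta_i+C\delta_i^{1.02}\le\delta_{i+1}. \tag{28}
$$

By Lemma 5, the first vehicle of cycle $i$ has $\|\sigma\|_\infty\le\delta_i$, and all vehicles of that cycle have $|\sigma|+|\omega|\lesssim\delta_i^{0.48}$. Travel times are bounded by $T_0=L/\lambda_1+h_0L/2$. Since $0.48/1.02=8/17$, we obtain

$$
\mathcal E(t)+|Q(t)|+|U(t)|\le C\big(\delta^{0.48}e^{-\nu t}+\epsilon_{\rm NO}^{8/17}\big). \tag{29}
$$

*Global existence.* Let $T=1+h_0S+T_0$. Decrease $\delta_*$ so that the right side of (29) is below $\varepsilon_T$. Suppose that a solution satisfies (29) up to an integer time $N\ge0$ and is BV at that time. Lemma 3 extends it to $N+T$. Every vehicle that enters by time $N+1$ belongs to a cycle whose vehicles have all left by $N+T$. The estimates above therefore give (29) up to $N+1$. Restrict the solution to $[0,N+1]$ and repeat. ∎

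**Corollary 7.**

*(a) There are $\delta>0$ and one smooth pair of signals, which can be chosen arbitrarily small, such that for every $\nu>0$*

$$
e^{\nu t}\big(\mathcal E(t)+|Q(t)|+|U(t)|\big)\to0\qquad(t\to\infty),
$$

*uniformly over all entropy solutions with $\mathcal E(0)\le\delta$.*

*(b) If $\kappa=1$, the explicit signals (27) can achieve*

$$
\mathcal E(t)\le C\exp\big(-c\cdot1.01^{\,t/(11t_f)}\big)
$$

*for some $c>0$, where $t_f=L/\lambda_1+L/\lambda_2$.*

*Proof.* (a) Use the designs for $\nu=1,2,3,\dots$ in succession. Switch from rate $n$ to rate $n+1$ at the end $T_n$ of a cycle, where both signals vanish in a neighborhood. If $T_n$ is large enough, (26) guarantees $\mathcal E(T_n)\le e^{-nT_n/2}$, and this number is below the threshold $\delta_*$ of the next design. Restart with it as $\delta$. Until the next switch, the bound is

$$
C_{n+1}e^{-0.24nT_n}e^{-(n+1)(t-T_n)}\le e^{-nt/5},
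$$

again for large $T_n$. The times $T_n$ depend only on these guaranteed bounds, so they are fixed in advance.

(b) Take $S=11L$ and $M_k=0$ from Lemma 4, so that a cycle lasts $11t_f$. The sequence $\delta_{i+1}=\delta_i^{1.01}$ satisfies (28) for small $\delta_0$. The proof of Theorem 6 applies to it unchanged. ∎

## 5. NO-approximated sensorless control law

Exact convergence uses frequencies that grow from cycle to cycle. For a given accuracy, bounded frequencies suffice, and the signals need only be known approximately.

**Theorem 8.** *In the setting of Theorem 6, let $0<\epsilon_{\rm NO}\le\delta^{1.02}$. There are smooth, eventually periodic signals $Q,U$ with the following property. Let $\hat Q,\hat U$ be any locally BV signals within $\epsilon_{\rm NO}$ of them in the uniform norm. Under these inputs, every BV initial state with $\mathcal E(0)\le\delta$ has a global entropy solution, and every such solution satisfies*

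$$
\mathcal E(t)\le C\delta^{0.48}e^{-\nu t}+C\epsilon_{\rm NO}^{8/17},
$$

*with $C$ independent of $\delta$ and $\epsilon_{\rm NO}$.*

*Proof.* The estimate is (29). The sequence $\delta_i$ is eventually constant, so (27) is eventually periodic. ∎

Consider the model of Zhang, Zhong and Yu (2023), with $\rho^\star$ in a compact congested range. There $\lambda_2$ determines $\rho^\star$. Take $S=11L$, and let $k$ be $-\beta$ times a fixed bump function. Then $M_k=0$, and the constants and the sequence $\delta_i$ can be chosen uniformly over the range.

Only finitely many cycles have to be learned, because the last one is repeated. On these cycles, $(\lambda_2,t/h_0)\mapsto(Q,U)$ is a continuous map on a compact set. A DeepONet approximates such a map uniformly to any accuracy (Lu et al., 2021). Theorem 8 thus applies to a neural operator whose only parameter input is $\lambda_2$, with one guarantee for all initial states in the ball.

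## 6. Examples

We compare these results with the linearized model. There, for any state-free inputs, the difference of two solutions solves (15) with $k=0$.

First take the parameters of Zhang, Zhong and Yu (2023): $L=500$ m, $\tau=60$ s, $v_f=40$ m/s, $\rho_m=160$ veh/km, $\rho^\star=120$ veh/km and $\gamma=1$. Then $\lambda_1=10$ m/s, $\lambda_2=20$ m/s and $\beta^{-1}=600$ m. With $k=0$, (17) has a solution $z=e^{\mu s}$, where $\mu<0$ solves

$$
\beta\int_0^Le^{-(\beta+\mu)\zeta}\,d\zeta=1.
$$

No state-free signals can make all solutions of the linear model decay faster than this mode. For the nonlinear model, Corollary 7(b) gives doubly exponential decay, with cycles of 825 s.

For $\kappa>1$, the linear model may not be stabilizable without measurements at all.

**Proposition 9.** *If $\kappa(\lambda_1-\lambda_2)>\lambda_1$ and $L$ is large, then (15) with $k=0$ has an exponentially growing solution.*

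*Proof.* The hypothesis says that $\alpha>\beta$. For complex $\zeta\ne0$, let

$$
r_+=-\beta+\sqrt{\alpha\beta}\,\zeta,\qquad r_-=-\beta-\sqrt{\alpha\beta}/\zeta,\qquad \mu=\alpha-\beta+\sqrt{\alpha\beta}\,(\zeta-1/\zeta).
$$

Both $r_\pm$ solve $(\mu-r)(r+\beta)=\alpha r$. So for $\theta=e^{\mu s}(e^{r_+x}-e^{r_-x})$, the function $\bar\sigma=\theta_x$ solves the equation in (15), with $\mathcal B\bar\sigma=\theta_s-\theta_x$. It vanishes at $x=L$ if

$$
r_+-r_-=\frac1L\Big(2\pi\mathrm i+\operatorname{Log}\frac{r_-}{r_+}\Big).
$$

At $1/L=0$ this equation has the simple root $\zeta=\mathrm i$, where $r_-/r_+=1$. The implicit function theorem gives a root $\zeta(L)\to\mathrm i$, for which $r_+\ne r_-$. Then $\operatorname{Re}\mu\to\alpha-\beta>0$, and the real or imaginary part of $\bar\sigma$ is the required solution. ∎

For instance, keep $V$ and $\rho^\star$ as above and take $p=0.4(v_f-V)$. Then $\lambda_1=10$ m/s, $\lambda_2=2$ m/s and $\kappa=2.5$. On a long road this equilibrium is linearly unstable, and Theorem 6 still applies.

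## 7. Conclusion

We proved that the nonlinear ARZ model in the stop-and-go regime admits a boundary control law that depends only on the model parameters and on time. It drives all nearby entropy solutions to the equilibrium faster than any exponential, and it tolerates neural operator approximation. The vehicles carry the reference signal, the outlet flux converts its phase into feedback, and shocks remove the excess oscillation.

The result is local in $L^\infty$, and the exponents are not optimized. It asserts uniform attraction of a ball rather than Lyapunov stability, since the signals also perturb a road that starts at equilibrium. It is a statement about the continuum model, and the frequencies it uses may exceed what real traffic can carry. Whether the outlet signal alone can suffice remains open.
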